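# Whittle versus Myopic Dispatching to Blocking Queues under a Poisson Clock: One-Sided Bias and Indexability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher feeds $N$ blocking servers. Each server accepts a batch of $K$ jobs only when it is empty, and reveals its backlog only when it is probed. The myopic policy probes the server most likely to be empty. We ask in which direction the Whittle index departs from this rule. We assume discounted rewards and exponential service at a rate that is non-decreasing in the backlog. When dispatch epochs form a Poisson process, we prove that the chance of success needed to justify a probe in the single-arm problem strictly decreases with the last observed backlog. This ordering yields Whittle indexability for every capacity, discount rate and clock rate. Among identical servers, the index policy overrules the myopic policy only in favor of a server last seen with a *longer* queue. For slotted dispatching, we deduce indexability for every capacity and all discount factors when the slot is sufficiently short, and we also treat sufficiently long slots. Both cutoffs depend on the capacity and the service rates. Intermediate slot lengths are not settled here.

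## I. Introduction

A dispatcher that hears from only one server at a time must act on stale backlog reports. Chadaga and Modiano [1] formulated this task as a restless multi-arm bandit (RMAB), in which an arm's state is its last reported backlog and the age of that report. In their blocking model, a server accepts $K$ jobs if it is empty and none otherwise. They proved that the single-arm problem is solved by an age threshold that is non-decreasing in the reported backlog. They established Whittle indexability [2] for $K\le2$ and for discount factors $\beta\le1/2$, and gave numerical evidence for it in general.

Their simulations show the index policy beating the myopic policy, but not how the two differ. Suppose two identical servers are equally likely to be empty. One was seen recently with a short queue, and the other long ago with a long queue. *Which has the higher index?* The threshold ordering in [1] does not decide this, because a longer queue needs more time merely to reach the same probability of being empty. We answer the question for Poisson dispatch epochs, and the answer turns out to prove indexability.

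The standard indexability results do not cover this arm. They treat two hidden states [3] or arms that restart when activated [4], whereas a failed probe here leaves the backlog where it was. The conditions of [5] and [1, Proposition 2] require a comparison of expected probe counts, which is the difficult step.

The single-arm problem is also related to machine inspection. Barlow, Hunter and Proschan [6] studied inspections that reveal only failure. Luss [7] and Rosenfield [8] studied inspections that reveal the level of deterioration. Closest to our question is Bartroff [9], who samples a Brownian motion in stages until it is found above a boundary. He shows that a constant success probability per stage is not optimal as the boundary recedes. We need an exact ordering of the success probabilities, at every backlog and every probing cost. Our use of single crossing follows [1], [8], and comparison by counting sign changes is a classical technique [10], [11].

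Our contributions, for service rates that are non-decreasing in the backlog, are as follows.

- **Direction of the bias.** Under a Poisson clock, the server last seen with the longer queue has the strictly higher index in the comparison above.
- **Indexability under a Poisson clock.** The arm is indexable for every capacity, discount rate and clock rate. The order that the index induces on states does not depend on the capacity.
- **Indexability under a slotted clock.** For every $K$ there is a $\mu_0(K)>0$ such that the blocking model of [1] is indexable for all $\beta\in(0,1)$ whenever the service rate per slot satisfies $\mu\le\mu_0(K)$ or $\mu\ge(K-1)\ln2$. The constant $\mu_0(K)$ is not explicit.

Section II gives the model, and Section III reduces the single-arm problem to $K$ equations. Sections IV and V treat the two clocks. Section VI gives an example and Section VII concludes.

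## II. Problem Formulation

There are $N$ independent servers of capacity $K$, with no exogenous arrivals. A server holding $j\ge1$ jobs completes one at rate $r_j$. The rates may differ between servers, and we omit the server's label.

**Assumption 1.** $0<r_1\le r_2\le\dots\le r_K$.

This assumption holds throughout. It covers a single processor ($r_j=r$) and a server with $s$ cores ($r_j=r\min\{j,s\}$). Between probes, the backlog is a pure-death chain absorbed at $0$. We write $P_t(q,j)$ for its transition probabilities and set $P_t(q,\le i):=\sum_{j\le i}P_t(q,j)$.

At each dispatch epoch, the dispatcher probes one server and learns its backlog. If the server is empty, it receives $K$ jobs and the dispatcher earns $K$. Rewards at time $t$ are discounted by $e^{-\alpha t}$, where $\alpha>0$. We consider two clocks.

- *Poisson clock:* the epochs form a Poisson process with mean spacing $\varepsilon>0$, independent of the service times.
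- *Slotted clock:* the epochs are $\Delta$ apart, and $\beta:=e^{-\alpha\Delta}$.

The blocking model of [1] is the slotted case with $r_j=1$ and $\Delta=\mu$.

A server's state is $(q,t)$. Here $q\in\{1,\dots,K\}$ is its backlog just after its last probe, and $t>0$ is the time since that probe. The myopic policy selects a server that maximizes $P_t(q,0)$.

## III. Lagrangian Relaxation and the Balance Equations

Whittle's relaxation gives a single-arm problem with a subsidy $\gamma>0$ for each idle epoch. Up to an additive constant, this is the same as charging $\gamma$ for each probe, and we use that form. We call the arm *indexable* if each state has a number $W>0$, its Whittle index, such that only probing is optimal for $0<\gamma<W$ and only idling is optimal for $\gamma>W$. For $\gamma\ge K$, only idling is optimal in every state.

For a vector $y$ with $y(0)=-1$, define $f_q(t):=(P_ty)(q)$. Then $f_0\equiv-1$ and

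$$f_q'=r_q(f_{q-1}-f_q),\qquad f_q(0)=y(q),\qquad f_q(\infty)=-1. \tag{1}$$

For a suitable $y$, the value $f_q(t)$ will measure the gain from postponing a probe in state $(q,t)$. We use the following elementary form of single crossing.

**Lemma 1.** Let $u_0$ be continuous and negative on $[0,\infty)$. For $i\ge1$, let $u_i'=\rho_i(u_{i-1}-u_i)$ with $\rho_i>0$ and $u_i(0)>0$. Then there are times $0=s_0\le s_1\le\dots\le\infty$ such that $u_i$ is positive before $s_i$ and negative after it. If $i\ge1$ and $s_i<\infty$, then $s_{i-1}<s_i$ and $u_i'(s_i)<0$.

*Proof.* By induction, $e^{\rho_it}u_i(t)$ increases until $s_{i-1}$ and has a negative derivative afterwards. ∎

Hence, if $y(1),\dots,y(K)>0$, each $f_q$ with $q\ge1$ has exactly one zero $t_q$. These zeros are simple, and $0=:t_0<t_1<\dots<t_K$.

Associate a measure $m$ on $[0,\infty)$ with each clock:

$$m=\varepsilon\delta_0+e^{-\alpha t}dt\quad\text{(Poisson)},\qquad m=\Delta\sum_{k\ge0}\beta^k\delta_{k\Delta}\quad\text{(slotted)}.$$

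Write $x^\pm:=\max\{\pm x,0\}$. For $c>0$, the *balance equations* are

$$\int f_q^+\,dm=c,\qquad q=1,\dots,K. \tag{2}$$

In statements that concern only (2), we also allow $\varepsilon=0$ and $\alpha=0$ in the Poisson measure. These limiting cases are needed for Section V.

**Lemma 2.** For each $c>0$, (2) has exactly one solution with $y(1),\dots,y(K)\ge0$. These entries are positive and continuous in $c$. The entry $y(q)$ is determined by $c$, $m$ and $r_1,\dots,r_q$. Moreover, $y(1)$ increases from $0$ to $\infty$ as $c$ does.

The proof is in Appendix A. The next result shows that (2) solves the single-arm problem.

**Proposition 1.** For either clock, let $y$ solve (2), and put

$$\gamma(c):=\frac{Kc}{\int(1+f_K)\,dm}. \tag{3}$$

Then $\gamma(\cdot)$ is an increasing bijection from $(0,\infty)$ onto $(0,K)$. At charge $\gamma(c)$, only idling is optimal in state $(q,t)$ if $t<t_q$, and only probing is optimal if $t>t_q$.

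The proof is in Appendix B. To prove indexability, it now suffices to show that for each state $(q,t)$, the map $c\mapsto f_q(t)$ has a single zero $c_q(t)$, at which it passes from negative to positive. The index is then

$$W(q,t)=\gamma(c_q(t)). \tag{4}$$

## IV. Clock 1: Poisson Epochs

### A. Ordering of the Success Probabilities

Our main tool compares the areas that consecutive functions $f_q$ cut off below the time axis.

**Proposition 2.** Let $1\le q<K$, $y(0)=-1$ and $y(1)\ge\dots\ge y(q)>0$. Let $\tilde f$ be the function $f_{q+1}$ obtained by setting $y(q+1)=y(q)$, and let $\tilde t$ be its zero. Then

$$r_{q+1}\int_{t_q}^{\tilde t}(-f_q)\,dt\;<\;r_q\int_{t_{q-1}}^{t_q}(-f_{q-1})\,dt .$$

Appendix C proves this by comparison with an exponential profile for which both sides are explicit. We use it to order the backlog distributions at the thresholds.

**Theorem 1.** Let $y$ solve (2) for the Poisson measure, with $\varepsilon,\alpha\ge0$ and $c>0$. Under Assumption 1, we have $y(1)>\dots>y(K)$ and

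$$P_{t_{q+1}}(q+1,\le i)<P_{t_q}(q,\le i),\qquad 1\le q<K,\quad 0\le i\le q. \tag{5}$$

In particular, the success probability $P_{t_q}(q,0)$ at the threshold strictly decreases in $q$.

*Proof.* Define

$$I_q:=\int_0^{t_q}e^{-\alpha t}f_q\,dt,\qquad J_q:=r_q\int_{t_{q-1}}^{t_q}e^{-\alpha t}(-f_{q-1})\,dt .$$

Then $I_0=0$, and (2) reads $\varepsilon y(q)+I_q=c$. Integrating $(e^{-\alpha t}f_q)'$ over $[0,t_q]$ and using (1) gives

$$y(q)=\alpha I_q+r_q(I_q-I_{q-1})+J_q. \tag{6}$$

Suppose inductively that $y(1)>\dots>y(q)$. Then $I_q\ge I_{q-1}$: this is clear for $q=1$ and follows from (2) otherwise.

Try the value $y(q+1)=y(q)$, and let $\tilde I,\tilde J$ be the resulting values of $I_{q+1},J_{q+1}$. The discount weight is at most $e^{-\alpha t_q}$ in $\tilde J$ and at least $e^{-\alpha t_q}$ in $J_q$. Proposition 2 therefore gives $\tilde J<J_q$.

Identity (6) does not use (2), so it also holds at level $q+1$ for the trial value. Subtracting the two identities yields

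$$(\alpha+r_{q+1})(\tilde I-I_q)=r_q(I_q-I_{q-1})+J_q-\tilde J>0 .$$

Thus $\varepsilon y(q)+\tilde I>c$. The left side of the $(q+1)$-th balance equation increases with $y(q+1)$, so $y(q+1)<y(q)$.

For (5), choose $t^*>t_q$ with $P_{t^*}(q+1,0)=P_{t_q}(q,0)$, and put

$$X_i(s):=P_{s+t^*-t_q}(q+1,\le i)-P_s(q,\le i).$$

Then $X_q<0$ everywhere. For $i<q$ we have $X_i(0)>0$, and the forward equations give $X_i'=r_{i+1}(X_{i+1}-X_i)$. Apply Lemma 1 to $X_q,X_{q-1},\dots,X_0$. Since $X_0(t_q)=0$, we obtain $X_i(t_q)<0$ for $1\le i\le q$. Summation by parts now gives

$$f_{q+1}(t^*)=f_{q+1}(t^*)-f_q(t_q)=\sum_{i=1}^qX_i(t_q)\,[y(i)-y(i+1)]<0 .$$

Hence $t_{q+1}<t^*$, and for $0\le i\le q$,

$$P_{t_{q+1}}(q+1,\le i)<P_{t^*}(q+1,\le i)\le P_{t_q}(q,\le i).\qquad∎$$

### B. Indexability

Theorem 1 compares different backlogs at one value of $c$. We now use it to compare different values of $c$.

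**Lemma 3.** In the setting of Theorem 1, $y$ is continuously differentiable in $c$, and $z(q):=dy(q)/dc>0$ for all $q\ge1$.

*Proof.* Put $\Gamma_q(j):=\int_0^{t_q}e^{-\alpha t}P_t(q,j)\,dt$. Since $t_q$ is a simple zero of $f_q$, the left side of (2) is continuously differentiable in $y$. Its Jacobian is triangular with positive diagonal. The implicit function theorem gives

$$\varepsilon z(q)+\sum_{j=1}^q\Gamma_q(j)z(j)=1. \tag{7}$$

We claim that $\Gamma_{q+1}(j)<\Gamma_q(j)$ for $1\le j\le q$. Let $H$ be the time the chain takes to descend from $q$ to $j-1$. Its density is $r_jP_t(q,j)$. From $q+1$, the descent takes $H+Y$, where $Y$ is an independent exponential time.

Let $A:=\{H\le t_q\}$ and $A':=\{H+Y\le t_{q+1}\}$. By (5), $\mathbb P(A)>\mathbb P(A')$. Also, $e^{-\alpha H}\ge e^{-\alpha t_q}$ on $A$, and the reverse inequality holds off $A$. Therefore

$$r_j[\Gamma_q(j)-\Gamma_{q+1}(j)]\ge\mathbb E\big[e^{-\alpha H}(\mathbb 1_A-\mathbb 1_{A'})\big]\ge e^{-\alpha t_q}[\mathbb P(A)-\mathbb P(A')]>0 .$$

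Equation (7) gives $z(1)>0$. Subtracting consecutive instances of (7) gives

$$[\varepsilon+\Gamma_{q+1}(q+1)]\,z(q+1)=\varepsilon z(q)+\sum_{j=1}^q[\Gamma_q(j)-\Gamma_{q+1}(j)]\,z(j).$$

Positivity follows by induction. ∎

**Theorem 2.** Under Assumption 1 and a Poisson clock, the blocking queue is indexable for all $K\ge1$, $\alpha>0$ and $\varepsilon>0$. Its index (4) has the following properties.

1. $W(q,t)$ is continuous and strictly increasing in $t$, and strictly decreasing in $q$.
2. If $q'>q$ and $P_{t'}(q',0)\ge P_t(q,0)$, then $W(q',t')>W(q,t)$.
3. For fixed $\alpha$, $\varepsilon$ and $r_1,r_2,\dots$, the order of $W(q,t)$ and $W(q',t')$ is the same for all $K\ge\max\{q,q'\}$.

*Proof.* By Lemma 3, $f_q(t)$ strictly increases in $c$. Hence $t_q$ is a continuous, strictly increasing function of $c$.

The equation $f_q(t_q)=0$ and Theorem 1 give $P_{t_q}(q,0)\le y(1)$, so $t_q\to0$ as $c\to0$. Also, $t_q\ge t_1=r_1^{-1}\ln(1+y(1))$, so $t_q\to\infty$ as $c\to\infty$. Thus $c\mapsto t_q$ has an increasing inverse $c_q(\cdot)$ on $(0,\infty)$. Proposition 1 gives indexability. Since $t_q<t_{q+1}$, it also gives property 1.

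For property 2, take $c=c_q(t)$. Theorem 1 gives $P_{t_{q'}}(q',0)<P_t(q,0)\le P_{t'}(q',0)$. Hence $t_{q'}<t'$, which means $c_{q'}(t')>c$.

Property 3 holds because, by Lemma 2, $c_q(t)$ does not depend on $K$. ∎

**Corollary 1.** Consider identical servers in the setting of Theorem 2. If the Whittle index policy passes over a server that is more likely to be empty, then the server it selects has a strictly larger last observed backlog. For $K\ge2$ and $N\ge2$, there are states in which this happens.

*Proof.* If the selected server had an equal or smaller last backlog, property 1 or 2 would give it the lower index. For the second claim, take equal probabilities in property 2 and then decrease $t'$ slightly. ∎

## V. Clock 2: Slotted Epochs

Rounding to slots can destroy the ordering of success probabilities. Take $r_j=1$ and $\Delta=2$, and choose $c$ with $t_1<2<t_2$. Such a $c$ exists by continuity, because $t_1$ takes every positive value and $t_1<t_2$. After a report of one job, the next probe succeeds with probability $1-e^{-2}\approx0.865$. After a report of two jobs, it succeeds with probability at least $1-5e^{-4}\approx0.908$.

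The proof of Theorem 2 therefore does not carry over directly. Indexability nevertheless holds for short slots and for long ones.

**Theorem 3.** Fix $K$ and rates satisfying Assumption 1, and use the slotted clock.

1. There is a $\Delta_0=\Delta_0(K,r_1,\dots,r_K)>0$ such that the arm is indexable for all $\Delta\le\Delta_0$ and all $\beta\in(0,1)$.
2. The arm is indexable whenever $2^{K-1}\beta e^{-r_1\Delta}<1$.

In particular, the blocking model of [1] is indexable for all $\beta\in(0,1)$ if $\mu\le\mu_0(K):=\Delta_0(K,1,\dots,1)$ or $\mu\ge(K-1)\ln2$.

The proof is in Appendix D. It uses Lemma 3 in the limit $\Delta\to0$. Separate estimates for very small and very large thresholds make $\Delta_0$ independent of the charge and the discount.

Short slots arise naturally in large systems. The dispatcher supplies at most $K$ jobs per slot, so it can keep $N$ identical servers busy a fixed fraction of the time only if $\mu=O(K/N)$. For fixed $K$, Theorem 3 covers this scaling for all sufficiently large $N$.

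## VI. A Numerical Example

Take $r_j=1$, the limiting Poisson measure with $\varepsilon=\alpha=0$, and $c=1-\ln2$. Solving (2) one equation at a time gives the following rounded values.

| Last backlog $q$ | $y(q)$ | Threshold $t_q$ | $P_{t_q}(q,0)$ | Age at which $P_t(q,0)=1/2$ |
|---|---|---|---|---|
| 1 | 1 | 0.69 | 0.50 | 0.69 |
| 2 | 0.18 | 1.36 | 0.40 | 1.68 |
| 3 | 0.11 | 2.04 | 0.33 | 2.67 |

In this limit, a one-in-three chance at a server last seen with three jobs ranks about equally with an even chance at a server last seen with one.

## VII. Conclusion

For identical blocking servers with non-decreasing service rates and a Poisson clock, the Whittle index departs from the myopic rule in only one direction: it favors the server last seen with more jobs. The ordering behind this fact gives indexability at every capacity and discount rate. Indexability also holds for sufficiently short or sufficiently long slots.

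We have not settled intermediate slot lengths, and our proof gives no numerical value for $\Delta_0$. The results concern the existence and order of the indices. They do not assert that the index policy is optimal for $N$ servers.

## Appendix A: Proof of Lemma 2

Suppose positive $y(1),\dots,y(q-1)$ solve the first $q-1$ equations. Let $F(x)$ be the value of $\int f_q^+dm$ when $y(q)=x\ge0$. Since $x$ enters $f_q$ through the term $xe^{-r_qt}$, the function $F$ is continuous, strictly increasing and unbounded. It suffices to prove $F(0)<c$.

For $q=1$ we have $F(0)=0$, which also gives the claim about $y(1)$. Now let $q\ge2$ and $x=0$.

For the Poisson measure, (1) gives

$$f_q^+(t)\le\int_0^tr_qe^{-r_qu}f_{q-1}^+(t-u)\,du ,$$

with strict inequality for large $t$. Integrating against $e^{-\alpha t}dt$ yields $F(0)<c$.

For the slotted measure, use $f_q^+(t+\Delta)\le\sum_jP_\Delta(q,j)f_j^+(t)$. It gives

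$$F(0)\le\beta\big[P_\Delta(q,q)F(0)+(1-P_\Delta(q,q))c\big],$$

and again $F(0)<c$.

Continuity in $c$ follows inductively, because $F$ is strictly increasing and depends continuously on the earlier entries. ∎

## Appendix B: Proof of Proposition 1

Let $0=\xi_0<\xi_1<\cdots$ be the epochs as seen from the current one, and let $h:=\mathbb E\xi_1$. For either clock,

$$\int g\,dm=h\,\mathbb E\sum_{n\ge0}e^{-\alpha\xi_n}g(\xi_n).$$

Put $\sigma:=K/\int(1+f_K)dm>0$, so that $\gamma=\gamma(c)=\sigma c$. We verify the Bellman equation for the bounded function

$$V(q,t):=\sigma\int f_q^-(t+s)\,m(ds).$$

By the renewal property, the value of idling is

$$\mathbb E\big[e^{-\alpha\xi_1}V(q,t+\xi_1)\big]=V(q,t)-\sigma hf_q^-(t). \tag{8}$$

Since $f_j(0)>0$, the continuation value after a probe that leaves backlog $j\ge1$ is $V(j,0)$. By (2), a probe that finds $j\ge1$ jobs is worth

$$-\gamma+V(j,0)=-\sigma\int f_j\,dm .$$

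By the choice of $\sigma$, a probe that finds the server empty is worth $K-\sigma\int f_Kdm=-\sigma\int f_0\,dm$. Averaging with weights $P_t(q,j)$ shows that the value of probing is

$$-\sigma\int f_q(t+s)\,m(ds)=V(q,t)-\sigma\int f_q^+(t+s)\,m(ds). \tag{9}$$

For $t<t_q$, (8) equals $V(q,t)$ and (9) is smaller. For $t>t_q$ the roles are reversed, and at $t=t_q$ both equal $V(q,t)$. The Bellman operator is a contraction, so $V$ is the value function and the optimal actions are as stated.

Let $U_\gamma$ be the optimal continuation value just after a refill. It is nonnegative, non-increasing in $\gamma$, and zero for $\gamma\ge K$. The value of a successful probe computed above shows that

$$K-\gamma+U_\gamma=\sigma\,m([0,\infty))>0\qquad\text{at }\gamma=\gamma(c).$$

Hence $\gamma(c)<K$ and $\psi(\gamma(c))=c$, where

$$\psi(\gamma):=\frac{\gamma\,m([0,\infty))}{K-\gamma+U_\gamma}.$$

The map $\psi:(0,K)\to(0,\infty)$ is strictly increasing, and we have just shown that it is onto. Its inverse is therefore $\gamma(\cdot)$. ∎

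## Appendix C: Proof of Proposition 2

We first record a log-concavity property of $\phi_j:=-f_j'$.

**Lemma 4.** Suppose $y(1)\ge\dots\ge y(q)>0$. For $1\le j\le q$, $B>0$ and $\lambda\in\mathbb R$, the set $\{t>0:\phi_j(t)>Be^{\lambda t}\}$ is an interval, possibly empty.

*Proof.* We show at the same time that $\{t>0:\phi_j(t)>0\}=(b_j,\infty)$ for some finite $b_j$. Both claims hold for $\phi_1=r_1(1+y(1))e^{-r_1t}$.

For $j\ge2$, we have $\phi_j'=r_j(\phi_{j-1}-\phi_j)$ and $\phi_j(0)\le0$. Thus $e^{r_jt}\phi_j$ is non-increasing until $b_{j-1}$ and strictly increasing afterwards. It is positive somewhere, since $f_j$ falls from $y(j)$ to $-1$. So $b_j$ exists, and $b_j\ge b_{j-1}$.

The function $u:=e^{r_jt}(\phi_j-Be^{\lambda t})$ satisfies $u(0)<0$ and

$$u'=e^{r_jt}\big[r_j\phi_{j-1}-B(r_j+\lambda)e^{\lambda t}\big].$$

If $r_j+\lambda>0$, then $\{u'>0\}$ is an interval by induction, and hence so is $\{u>0\}$. Otherwise $u$ is negative until $b_j$ and increasing afterwards, which gives the same conclusion. ∎

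Write $r:=r_q$, $\tilde r:=r_{q+1}$, $S:=t_{q-1}$ and $T:=t_q$.

*Step 1: the areas as extreme values.* Define

$$(M_\rho g)(t):=\int_0^\infty\rho e^{-\rho u}g(t-u)\,du,\qquad\text{so that}\qquad(M_\rho g)'=\rho(g-M_\rho g).$$

Extend each of $f_{q-1}$, $f_q$ and $\tilde f$ by the constant $y(q)$ on $t<0$. By (1), $f_q=M_rf_{q-1}$ and $\tilde f=M_{\tilde r}f_q$. Put

$$G_0(t):=\int_T^tf_{q-1}(u)\,du,\qquad G_1:=M_rG_0,\qquad G_2:=M_{\tilde r}G_1 .$$

Then $G_1'=f_q$ and $G_2'=\tilde f$. Since $f_q(T)=0$, we have $G_1(T)=G_0(T)=0$. Similarly,

$$\max G_2=G_2(\tilde t)=G_1(\tilde t)=\int_T^{\tilde t}f_q\,dt .$$

We must therefore prove

$$-\tilde r\max G_2<rG_0(S). \tag{10}$$

*Step 2: an explicit comparison.* For $\lambda>-r$ and $\rho\ge r$, let

$$d(\rho):=\int_0^1\frac{du}{\rho+\lambda u}=\frac{\ln(1+\lambda/\rho)}{\lambda},\qquad\chi(\rho):=\int_0^1\frac{u\,du}{\rho+\lambda u}=\frac{1-\rho\,d(\rho)}{\lambda}.$$

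Formulas at $\lambda=0$ are understood as limits. As $\lambda$ runs over $(-r,\infty)$, $d(r)$ takes every positive value. Choose $\lambda$ with $d(r)=T-S$, and then $B>0$ with $B\chi(r)=rG_0(S)$. With $x:=t-T$, define

$$\begin{aligned}
\hat G_0(t)&:=-B\lambda^{-2}\big[(1+\lambda/r)e^{\lambda x}-1-\lambda x-\lambda/r\big],\\
\hat G_1(t)&:=-B\lambda^{-2}\big[e^{\lambda x}-1-\lambda x\big],\\
\hat G_2(t)&:=-B\lambda^{-2}\big[(1+\lambda/\tilde r)^{-1}e^{\lambda x}-1-\lambda x+\lambda/\tilde r\big].
\end{aligned}$$

Then $\hat G_1=M_r\hat G_0$ and $\hat G_2=M_{\tilde r}\hat G_1$. The integrals converge because $\lambda>-r\ge-\tilde r$. Direct substitution gives

$$\hat G_0(T)=\hat G_1(T)=\hat G_0'(S)=0,\qquad r\hat G_0(S)=B\chi(r),\qquad-\tilde r\,\hat G_2(T+d(\tilde r))=B\chi(\tilde r).$$

Consequently, $D:=G_0-\hat G_0$ satisfies

$$D(S)=D(T)=0,\qquad\int_{-\infty}^Te^{rt}D(t)\,dt=0. \tag{11}$$

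Note also that $-\hat G_0''$ is a positive multiple of $e^{\lambda t}$.

*Step 3: the sign of $D$.* We claim that for some $x_0<T$,

$$D\ge0\text{ on }(-\infty,x_0],\qquad D\le0\text{ on }[x_0,T],\qquad D>0\text{ on }(T,\infty). \tag{12}$$

If $q=1$, then $S=0$ and $D$ is strictly convex on each side of $0$. By (11), it is negative on $(0,T)$ and positive beyond $T$. The set $\{t\le0:D(t)\le0\}$ is an interval containing $0$, and the integral in (11) forces it to be bounded. This proves (12).

Now let $q\ge2$. Then $S>0$ and $D'(S)=0$. The derivative $D'$ strictly increases on $t<0$ and jumps by $y(q-1)-y(q)\ge0$ at $0$.

The analytic function $D''$ cannot vanish identically on $(0,\infty)$. If it did, $D$ would be zero there and positive on $(-\infty,0)$, contradicting (11). Lemma 4 therefore shows that $D'$ consists of at most three strictly monotone pieces: increasing, decreasing, increasing.

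Count each sign change of $D'$ once. Count the zero at $S$ twice if $D'$ does not change sign there, since $S$ then joins two pieces. Each piece contributes at most one to this count.

By (11), $D$ changes sign $n\ge1$ times on $(-\infty,T)$. There are two cases.

- If $S$ is not one of these sign changes, then $D$ has at least $n+2$ distinct zeros in $(-\infty,T]$, including $S$. Strictly between them, $D'$ changes sign at least $n+1$ times. It also vanishes at $S$.
- If $S$ is one of them, then $D$ has at least $n+1$ distinct zeros there, which give $n$ sign changes of $D'$. In addition, $D'$ vanishes at $S$ without changing sign.

In both cases the count on $(-\infty,T)$ is at least $n+2$. Hence $n=1$, and the third piece of $D'$ meets zero before $T$. So $D$ is positive beyond $T$ and negative just before $T$. Since $n=1$, (12) follows.

*Step 4: conclusion.* By (11) and (12), the integral $\int_{-\infty}^te^{ru}D(u)\,du$ is nonnegative for all $t$ and positive for $t>T$. Thus $G_1\ge\hat G_1$, strictly so beyond $T$. Applying $M_{\tilde r}$ gives $G_2>\hat G_2$ at $T+d(\tilde r)$. Since $\chi$ is decreasing and $\tilde r\ge r$,

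$$-\tilde r\max G_2<B\chi(\tilde r)\le B\chi(r)=rG_0(S).$$

This is (10). ∎

## Appendix D: Proof of Theorem 3

With $\tau_j=\lceil t_j/\Delta\rceil$, the balance equations become the triangular linear system $\Delta\sum_{k<\tau_j}\beta^kf_j(k\Delta)=c$. Only finitely many vectors $(\tau_j)$ occur on a compact range of $c$. The continuous function $y$ is therefore piecewise affine in $c$. At any $c$, each one-sided derivative $z$ of $y$ satisfies $z(0)=0$ and

$$\Delta\sum_{k<\tau_j}\beta^k(P_{k\Delta}z)(j)=1,\qquad j\ge1, \tag{13}$$

for some integers $\tau_j\ge1$ with $t_j\le\tau_j\Delta\le t_j+\Delta$.

Fix a state $(q,\tau\Delta)$. The value $f_q(\tau\Delta)$ is negative for small $c$, since $y(j)\le c/\Delta$. It is positive for large $c$, since $t_q\ge t_1\to\infty$. Its zero is unique if both one-sided slopes are positive at every zero. So it suffices to prove

$$t_q=\tau\Delta\quad\Longrightarrow\quad(P_{\tau\Delta}z)(q)>0. \tag{14}$$

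*Large thresholds.* Suppose that

$$(1+1/\tau)^{K-1}\beta e^{-r_1\Delta}<1. \tag{15}$$

Set $r_0:=0$. Integrating over the jump times gives

$$P_t(q,j)=r_{j+1}\cdots r_q\;t^{q-j}\int e^{-t(u_jr_j+\dots+u_qr_q)}\,du, \tag{16}$$

where $u$ ranges over the simplex $u_i\ge0$, $\sum_iu_i=1$. For $j\ge1$, it follows that $t^{j-q}e^{r_1t}P_t(q,j)$ is non-increasing in $t$. Hence (15) implies $\beta P_{(\tau+1)\Delta}(q,j)<P_{\tau\Delta}(q,j)$ for $1\le j\le q$.

Put $a:=\Delta(I-\beta P_\Delta)^{-1}z$. Then $a(0)=0$, and (13) reads $a(j)=1+\beta^{\tau_j}(P_{\tau_j\Delta}a)(j)$. By induction, $a(j)>0$ for $j\ge1$. Therefore

$$\Delta(P_{\tau\Delta}z)(q)=\sum_{j=1}^q\big[P_{\tau\Delta}(q,j)-\beta P_{(\tau+1)\Delta}(q,j)\big]a(j)>0 .$$

Under the hypothesis of part 2, (15) holds for every $\tau\ge1$. This proves part 2.

Now suppose part 1 is false. Then (14) fails along a sequence of instances with $\Delta\to0$, in which $\alpha$, $c$ and $\tau$ may vary. In each instance (15) fails, so

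$$(r_1+\alpha)t_q\le K,\qquad t_q=\tau\Delta\ge\Delta .$$

Pass to a subsequence on which $q$ is fixed and $t_q\to t^*\in[0,K/r_1]$. We show that eventually $z(1),\dots,z(q)>0$. This implies (14) and gives a contradiction.

*Case $t^*>0$.* Here $\alpha$ is bounded. So are $y(1),\dots,y(q)$, because $f_q(t_q)=0$ gives $P_{t_q}(q,j)y(j)\le1$. Pass to limits $\alpha^*\ge0$ and $y^*(j)\ge0$.

For $j\le q$, the functions $f_j^+$ vanish beyond $K/r_1$ and converge uniformly. The Riemann sums in (2) therefore converge. Thus $c\to c^*$, and $y^*$ solves the first $q$ balance equations for the measure $e^{-\alpha^*t}dt$ and the value $c^*$.

Since $(P_{t^*}y^*)(q)=0$ and $t^*>0$, some $y^*(j)$ is positive. Hence $c^*>0$, and $y^*$ is the positive solution of Lemma 2. By single crossing, $t_j$ and $\tau_j\Delta$ converge to the thresholds of $y^*$.

The first $q$ equations of (13) thus converge to the nonsingular system (7) with $\varepsilon=0$. Its solution is positive by Lemma 3, so eventually $z(1),\dots,z(q)>0$.

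*Case $t^*=0$.* Below, $1\le j\le q$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $K$ and the rates. Put $s_j:=\tau_j\Delta\le2t_q$. On $[0,2t_q]$, the discount weights lie in $[e^{-2K},1]$. On the same range, (16) gives

$$P_t(j,i)=\kappa_{ji}t^{j-i}(1+o(1))$$

uniformly, with constants $\kappa_{ji}>0$ for $0\le i\le j$.

The equation $f_j(t_j)=0$ says that $\sum_{i\ge1}P_{t_j}(j,i)y(i)=P_{t_j}(j,0)$. It follows that, uniformly for $u\in[0,1]$,

$$u^{j-1}-u^j-o(1)\le\frac{f_j(ut_j)}{P_{t_j}(j,0)}\le1+o(1).$$

The upper bound and (2) give $c=O(s_j^{j+1})$, so $c\to0$. If $t_j\ge4\Delta$, the interval $[t_j/4,3t_j/4]$ contains at least $t_j/(4\Delta)$ multiples of $\Delta$. The lower bound then gives $t_j^{j+1}=O(c)$. Together with $\Delta\le s_j\le t_j+\Delta$, these estimates yield

$$s_j=\Theta\big(\Delta+c^{1/(j+1)}\big).$$

Consequently, for $1\le i<j$,

$$\frac{s_j^{\,j-i+1}}{s_i}=O\Big(\Delta^{j-i}+c^{\frac{i(j-i)}{(i+1)(j+1)}}\Big)\to0 .$$

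In the $j$-th equation of (13), the coefficient of $z(j)$ is $\Theta(s_j)$, and that of $z(i)$ is $O(s_j^{j-i+1})$. Suppose inductively that $z(i)=\Theta(1/s_i)$ for $1\le i<j$. The terms with $i<j$ then sum to $o(1)$, so $z(j)$ is positive and $\Theta(1/s_j)$. This completes the contradiction. ∎

## References

[1] S. Chadaga and E. Modiano, "Load balancing with partial queue information: Threshold optimality and indexability," arXiv:2609.28219, 2026.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[3] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, pp. 5547–5567, 2010.

[4] N. Akbarzadeh and A. Mahajan, "Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index," *Adv. Appl. Probab.*, vol. 54, no. 4, pp. 1164–1192, 2022.

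[5] J. Niño-Mora, "Restless bandits, partial conservation laws and indexability," *Adv. Appl. Probab.*, vol. 33, no. 1, pp. 76–98, 2001.

[6] R. E. Barlow, L. C. Hunter and F. Proschan, "Optimum checking procedures," *J. SIAM*, vol. 11, pp. 1078–1095, 1963.

[7] H. Luss, "Maintenance policies when deterioration can be observed by inspections," *Oper. Res.*, vol. 24, no. 2, pp. 359–366, 1976.

[8] D. Rosenfield, "Markovian deterioration with uncertain information," *Oper. Res.*, vol. 24, no. 1, pp. 141–155, 1976.

[9] J. Bartroff, "Optimal multistage sampling in a boundary-crossing problem," *Sequential Analysis*, vol. 25, 2006; arXiv:1105.2322.

[10] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, pp. 1251–1279, 1963.

[11] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.
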